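# An iteration bound independent of the geometry for the multiplex method in piecewise quadratic concave programming

Claude

*Autonomous unpublished manuscript*

Abrham's multiplex process maximizes a concave function on a polyhedron by exact line searches along the steepest feasible direction. The first part of this paper bounds the number of consecutive short steps when the function is continuously differentiable and piecewise quadratic. With $n$ variables, $m$ constraints and $p$ hyperplanes separating the pieces, the bound is $(n+m+p)^{O(n^4)}$, whatever the coefficients. The second part deduces that, for a bounded level set and quadratic growth with condition number $\kappa$, the error is reduced by a factor $\varepsilon$ within $(n+m+p)^{O(n^4)}\lceil\kappa\ln(1/\varepsilon)\rceil$ steps. An example on a box shows that the order $\kappa\ln(1/\varepsilon)$ is exact and that the factor in front of it must be exponential in $n$.

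## I. THE LENGTHS OF THE STEPS

**1. Formulation of the Problem and the Main Theorem.** Let a concave, continuously differentiable function $f$ be maximized on the nonempty polyhedron
$$\mathfrak M=\{X\in\mathbb R^n: a_i\cdot X\le b_i,\ i=1,\dots,m\},\qquad m\ge1 .$$
This is the problem of Abrham [1], written in the basic variables. Norms are Euclidean unless another is named. For an index set $I$, let $\Pi_I$ be the projection onto the cone
$$T_I=\{v: a_i\cdot v\le0\ \text{ for } i\in I\}.$$

Let $X_r\in\mathfrak M$, and let $I_r$ be the set of constraints active at $X_r$. An *admissible operation set* is a set $J_r\subset I_r$, with linearly independent normals, such that
$$\nabla f(X_r)=d_r+\sum_{i\in J_r}\beta_ia_i,\qquad \beta_i\ge0,\qquad a_i\cdot d_r=0\ \ (i\in J_r),\qquad d_r\in T_{I_r}. \tag{1}$$
By the theorems of Moreau and Carathéodory such a set exists, and necessarily $d_r=\Pi_{I_r}\nabla f(X_r)$. If $d_r=0$, the point $X_r$ is optimal and the process stops. Otherwise
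$$X_{r+1}=X_r+\lambda_rd_r,$$
where $\lambda_r$ maximizes $f(X_r+\lambda d_r)$ subject to $X_r+\lambda d_r\in\mathfrak M$. The step is *blocked* if $d_r\notin T_{I_{r+1}}$, that is, if it cannot be prolonged inside $\mathfrak M$.

The main theorem of [1] asserts that $f(X_r)\to\max_{\mathfrak M}f$ whenever the upper level sets are bounded. In this generality it is false, as an example of Wolfe [2] shows.

Example. On the cube $[0,1]^3$ take $f=x_3-\frac43(x_1^2-x_1x_2+x_2^2)^{3/4}$, and start at $(0,\frac14,0)$. At a point $(0,a,x_3)$ of the sequence the direction is $(\sqrt a,-2\sqrt a,1)$. The step is blocked at $(a/2,0,x_3+\sqrt a/2)$, where the directional derivative is still $1-2\sqrt2\,a>0$. By symmetry the values tend to $1/(4-2\sqrt2)$, whereas the maximum is $1$. (The inequality $t_0>0$ in Case I of the proof in [1] fails here.)

The function must therefore be restricted. For quadratic $f$, Langlois, Onwunta and Darbon [3] recently proved convergence, with an eventual linear rate under strict complementarity. We admit a wider class and bound the number of steps from the start. Our standing assumption is the following.

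(A) *The function $f$ is concave and continuously differentiable on $\mathbb R^n$. There are $p\ge0$ hyperplanes such that $f$ is a polynomial of degree at most two on each of the closed regions into which they divide $\mathbb R^n$. The number $L>0$ is a Lipschitz constant of $\nabla f$.*

Besides quadratics, this includes the negatives of Huber losses and of quadratic penalties for linear inequalities. No nondegeneracy is assumed. Put $s=n+m+p$.

**Theorem 1.** *There is an absolute integer constant $c$ with the following property. Under* (A), *put $K=s^{cn^4}$. Then any $K$ consecutive steps of the process satisfy*
$$\lambda_r+\lambda_{r+1}+\dots+\lambda_{r+K-1}\ge 1/L .$$

The number $K$ does not depend on the angles or widths of $\mathfrak M$, on the coefficients of $f$, or on the initial point. In fixed dimension it is polynomial in $m+p$.

The proof divides the steps into blocks which return to the same active set. Within a block the direction differs from a fixed affine field by an amount controlled by linear forms that change sign in that block. Sec. 2 bounds the number of such blocks, and Sec. 3 carries out the reduction.

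**2. An Auxiliary Theorem on Changes of Sign.** Let $q\ge2$, let $A$ be a $q\times q$ matrix of norm at most $1$, and let $\mathcal L$ be a set of at most $M$ linear forms on $\mathbb R^q$, each of norm at most $1$. Consider a sequence
$$z_{k+1}=z_k+t_k(Az_k+w_k),\qquad t_k>0, \tag{2}$$
where $k$ ranges over a finite interval of integers, divided into consecutive intervals called *blocks*. A form $\ell\in\mathcal L$ is *undecided* in a block if $\ell z_k$ takes there both a positive and a nonpositive value. Let $\mu_k$ be the largest $|\ell z_k|$ among the forms undecided in the block containing $k$, or $0$ if there is no such form.

**Proposition.** *There is an absolute constant $c_0$ with the following property. Let $\Lambda,M\ge1$ and $\Gamma=2^q\Lambda M$. Suppose that $\mu_k>0$ and $|w_k|\le\Lambda\mu_k$ for all $k$, and that $\sum t_k\le\Gamma^{-c_0}$. Then there are at most $\Gamma^{c_0q^3}$ blocks.*

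All constants implied by $O(\cdot)$ are absolute. Every smallness condition on $\sum t_k$ used below has the form $\sum t_k\le\Gamma^{-O(1)}$, and so holds once $c_0$ is large enough.

A sequence of vectors $v_k$ on an interval is *$\varepsilon$-straight* if either all $v_k$ vanish, or none does and all $v_k/|v_k|$ lie within $\varepsilon$ of one unit vector. Suppose that $(u_k,v_k)$ is $\varepsilon$-straight, with $\varepsilon\le\frac1{10}$ and unit vector $(e',e'')$. We shall use two facts.

(S1) *Either $|v_k|\le3|u_k|$ for all $k$, or $v_k$ is nowhere zero and $3\varepsilon$-straight, and $|u_k|\le|v_k|$ for all $k$.* These are the cases $|e'|\ge\frac12$ and $|e'|<\frac12$. In the second case a scalar $v_k$ has constant sign.

(S2) *If $v_k$ is scalar and takes both a positive and a nonpositive value, then $|v_k|\le3\varepsilon|u_k|$ for all $k$.* Indeed, in this case $|e''|\le\varepsilon$.

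**Lemma 1.** *Let $\varepsilon>0$ be smaller than a suitable absolute constant. Suppose that on an interval*
$$u_{k+1}=u_k+t_k(v_k+E_k),\qquad |E_k|\le H|u_k|,\qquad H\sum t_k\le\varepsilon,$$
*and that $v_k$ is $\varepsilon$-straight. Then the interval splits into $O(\varepsilon^{-2})$ intervals on each of which $u_k$ is $O(\varepsilon)$-straight.*

Proof. Write $E_k=B_ku_k$ with $\|B_k\|\le H$. Define matrices by $\Phi_{k+1}=(\mathrm{Id}+t_kB_k)\Phi_k$, starting from the identity. They and their inverses lie within $O(\varepsilon)$ of the identity. It therefore suffices to treat $\tilde u_k=\Phi_k^{-1}u_k$. Its increments $t_k\Phi_{k+1}^{-1}v_k$ are $O(\varepsilon)$-straight, say with unit vector $e$.

Choose an index $a$ at which $|\tilde u_k|$ takes its least value $\rho$. Let $\xi_k$ be the signed length of the polygonal line from $\tilde u_a$ to $\tilde u_k$. It is nondecreasing in $k$, and
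$$\tilde u_k=\tilde u_a+\xi_ke+O(\varepsilon|\xi_k|).$$
Hence $\tilde u_k$ is $O(\varepsilon)$-straight on each of the ranges $\xi_k>\rho/\varepsilon$ and $\xi_k<-\rho/\varepsilon$.

If $\rho=0$, then $\tilde u_k=0$ on the remaining range. Otherwise divide that range into $O(\varepsilon^{-2})$ parts on which $\xi_k$ varies by at most $\varepsilon\rho$. On each part $\tilde u_k$ varies by at most $\varepsilon\rho\le\varepsilon|\tilde u_k|$. ∎

**Lemma 2.** *Let $Z$ be a linear map on $\mathbb R^q$. Suppose that on an interval*
$$|ZA^iw_k|\le H|Zz_k|\qquad(0\le i<q),$$
*and let $H,\ 1/\varepsilon\le\Gamma^{O(1)}$. Then the interval splits into $\Gamma^{O(q)}$ intervals on each of which $Zz_k$ is $\varepsilon$-straight.*

Proof. Put $Z_j=(Z,ZA,\dots,ZA^j)$. The eigenvalues of $A$ have modulus at most $1$, so by the Cayley–Hamilton theorem $A^q=\sum_{i<q}\alpha_iA^i$ with $\sum|\alpha_i|\le2^q$. Consequently
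$$|Z_{q-1}Az|\le2^{q+1}|Z_{q-1}z|\qquad\text{for all } z. \tag{3}$$
Thus Lemma 1 applies to $Z_{q-1}z_k$ with $v_k=0$.

Suppose now that $j\ge1$ and that $Z_jz_k=(Z_{j-1}z_k,\,ZA^jz_k)$ is $\delta$-straight on an interval. The increment of $Z_{j-1}z_k$ is
$$t_k\big[(0,\dots,0,ZA^jz_k)+E_k\big],\qquad |E_k|\le(1+\sqrt q\,H)\,|Z_{j-1}z_k| .$$
By (S1), the first term in the bracket either can be absorbed into $E_k$ or is $3\delta$-straight. Lemma 1 gives $O(\delta^{-2})$ intervals on which $Z_{j-1}z_k$ is $O(\delta)$-straight.

Begin with accuracy $\varepsilon C^{-q}\ge\Gamma^{-O(1)}$, where $C$ is a large absolute constant. After $q$ rounds we reach $Z_0=Z$ with accuracy $\varepsilon$. Each round multiplies the number of intervals by $\Gamma^{O(1)}$. ∎

A *run* is a union of consecutive blocks. To *cut a run at cost $N$* is to delete fewer than $N$ of its blocks, so that at most $N$ runs remain. A splitting into $N$ intervals gives such a cut: delete the blocks that meet two of the intervals. The costs of simultaneous cuts add, and those of successive cuts multiply. Deleting blocks does not alter the numbers $\mu_k$.

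**Lemma 3.** *Let $Z$ be a linear map with $\|Z\|\le\sqrt q$, and suppose that $\mu_k\le16\,|(Zz_k,ZAz_k)|$ on a run. Then the run can be cut at cost $\Gamma^{O(q)}$ so that $\mu_k\le|Zz_k|$ on the remaining runs.*

Proof. Let $\varepsilon$ be a small absolute constant, and put $\delta=\varepsilon/(6\Lambda\sqrt q)$. For $\ell\in\mathcal L$ put $W_\ell=(Z,\ell)$. Since $|w_k|\le16\Lambda|(Zz_k,ZAz_k)|$, Lemma 2 applies to the maps $(Z,ZA,\ell)$ and $(W_\ell,W_\ell A)$. Use it with accuracy $\delta$ and cut simultaneously for all $\ell$. The cost is $2M\Gamma^{O(q)}=\Gamma^{O(q)}$.

On a remaining run, (S2) gives $\mu_k\le3\delta|(Zz_k,ZAz_k)|$. Hence
$$|W_\ell w_k|\le\varepsilon\big(|W_\ell z_k|+|W_\ell Az_k|\big).$$
The increment of $W_\ell z_k$ is $t_k(W_\ell Az_k+W_\ell w_k)$. By (S1), the vector in parentheses is either $O(|W_\ell z_k|)$ throughout the run or $O(\varepsilon)$-straight. In both cases Lemma 1 gives $O(1)$ intervals on which $W_\ell z_k$ is $\frac1{10}$-straight.

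Cut once more, simultaneously for all $\ell$. Now (S2) gives $|\ell z_k|\le|Zz_k|$ for every form undecided in a block of the run. ∎

**Lemma 4.** *Let $S\subset\mathbb R^q$ be a subspace of dimension $j$. The whole interval can be cut at cost $\Gamma^{O(jq^2)}$ so that $\mu_k\le\operatorname{dist}(z_k,S)$ on the remaining runs.*

Proof. For $j=0$ no cut is needed. Let $j\ge1$, and assume the assertion for dimension $j-1$.

Let $P$ be the orthogonal projection onto $S^\perp$, and put $y_k=Pz_k$. For $\ell\in\mathcal L$ define the form $\theta_\ell=\ell(\mathrm{Id}-P)$. Then
$$|\ell z_k-\theta_\ell z_k|\le|y_k|. \tag{4}$$
If $\theta_\ell\ne0$, put $u_\ell=\theta_\ell/\|\theta_\ell\|$. The subspace $S\cap\ker\ell$ has dimension $j-1$, and the distance of $z_k$ from it is $|(y_k,u_\ell z_k)|$.

*First step: two kinds of forms.* Cut simultaneously for these at most $M$ subspaces. On the remaining runs, $\mu_k\le|(y_k,u_\ell z_k)|$ for every $\ell$ with $\theta_\ell\neq 0$. Apply Lemma 2 with accuracy $\frac1{10}$ to the maps $(P,u_\ell)$, and cut again. By (S1) and (4), on each run every form is of one of two kinds.

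- (a) $|\ell z_k|\le4|y_k|$ throughout. This includes the forms with $\theta_\ell=0$.
- (b) $\theta_\ell z_k$ is nonzero and of constant sign, and $\mu_k\le2|u_\ell z_k|$ throughout.

For a form of kind (b),
$$|\theta_\ell A^iw_k|\le2\Lambda|\theta_\ell z_k|\qquad\text{for all } i\ge0. \tag{5}$$

*Second step: ordering the forms of kind* (b). By (5), Lemma 2 applies to the maps $(\theta_\ell,\theta_{\ell'})$ and $(\theta_\ell,\theta_\ell A)$ for all $\ell,\ell'$ of kind (b). Cut accordingly, with accuracy $\frac1{10}$, and fix a remaining run.

Order the forms of kind (b) by the size of $|\theta_\ell z_k|$ at the first index of this run. If $\ell'$ is lower than $\ell$, straightness gives
$$|\theta_{\ell'}z_k|\le2|\theta_\ell z_k|\qquad\text{throughout the run.} \tag{6}$$

Further, by (S1), either $|\theta_\ell Az_k|\le3|\theta_\ell z_k|$ throughout, or $\theta_\ell Az_k$ has constant sign. By (2) and (5), the increment of $|\theta_\ell z_k|$ is therefore either always at least $-5\Lambda t_k|\theta_\ell z_k|$, or always at most $5\Lambda t_k|\theta_\ell z_k|$. Thus the inequality
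$$|\theta_\ell z_k|\le2|\theta_\ell z_l| \tag{7}$$
holds either for all $k\le l$ or for all $k\ge l$. Call $\ell$ *rising* in the first case and *falling* in the second.

*Third step: at most $M$ further deletions.* Put $Y_i=(P,PA,\dots,PA^i)$ and $U_k=Y_{q-1}z_k$. We show that the fixed run can be cut at cost $M+1$ so that
$$\mu_k\le16|U_k|. \tag{8}$$

If no form of kind (b) is undecided in any of its blocks, then (8) holds already. Otherwise let $\ell$ be the highest such form. Suppose it is rising, and take the last block in which it is undecided. There $\ell z_k$ takes a positive and a nonpositive value, while $\theta_\ell z_k$ keeps its sign. By (4), the block contains an index $l$ with $|\theta_\ell z_l|\le|y_l|$.

Let $R'$ be the part of the run up to and including $l$, and put $U^*=\max_{R'}|U_k|$. For $k\in R'$, property (a) together with (4), (6) and (7) gives
$$\mu_k\le4|y_k|+4|y_l|\le8U^* .$$
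By (2), and (3) with $Z=P$, the increments of $U_k$ on $R'$ are at most $\Gamma^{O(1)}t_kU^*$. Their total is at most $U^*/2$. Hence $|U_k|\ge U^*/2$ on $R'$, and (8) holds there.

Delete the block containing $l$. The part before it satisfies (8). In the part after it, $\ell$ is undecided in no block, and we repeat the argument on that part only, keeping the same order of the forms. If $\ell$ is falling, we take the first block in which it is undecided and exchange "before" and "after". Each deletion disposes of one form, so at most $M$ deletions occur.

*Fourth step: descent to $P$.* We have $|Y_iz|\le|(Y_{i-1}z,Y_{i-1}Az)|$. Starting from (8), apply Lemma 3 successively with $Z=Y_{q-2},\dots,Y_0=P$. At cost $\Gamma^{O(q^2)}$ we obtain $\mu_k\le|Pz_k|=\operatorname{dist}(z_k,S)$.

Altogether the cost for dimension $j$ is at most $\Gamma^{O(q^2)}$ times that for dimension $j-1$. The inequality obtained again has constant $1$, so the smallness required of $\sum t_k$ does not depend on $j$. ∎

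Proof of the Proposition. Take $S=\mathbb R^q$ in Lemma 4. On a remaining run we would have $\mu_k=0$, which is excluded. So every block has been deleted, and there were at most $\Gamma^{O(q^3)}$ of them. ∎

**3. Proof of Theorem 1.** Replacing $f$ by $f/L$ preserves the points $X_r$ and multiplies each $\lambda_r$ by $L$. We may thus assume $L=1$.

By (1), $\nabla f(X_r)\cdot d_r=|d_r|^2$. The derivative of $f(X_r+\lambda d_r)$ is therefore at least $(1-\lambda)|d_r|^2$, and every step with $\lambda_r<1$ is blocked. It suffices to bound the number of consecutive blocked steps whose lengths $\lambda_r$ have sum less than $1$.

*Types and cells.* The *type* of step $r$ is a triple $(R,I_r,J_r)$, where $R$ is a region from (A) containing $X_r$. Note that $J_r\subset I_r\cap I_{r+1}$.

There are at most $(p+1)^n$ regions and at most $(m+1)^n$ operation sets. There are also at most $(m+1)^n$ active sets, since an active set is determined by a maximal linearly independent subset. With $F=s^n$, there are thus at most $F$ active sets and $F^3$ types.

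Fix a type $(R,I,J)$. On $R$ the gradient agrees with an affine map, which we decompose as
$$v(X)+\sum_{i\in J}\beta_i(X)a_i,\qquad a_i\cdot v(X)=0\quad(i\in J).$$
Here $v$ and the $\beta_i$ are affine on $\mathbb R^n$, and $v$ is $1$-Lipschitz. The *cell* of the type is the polyhedron
$$C=\{X\in R:\ \beta_i(X)\ge0\ \ (i\in J),\quad a_i\cdot v(X)\le0\ \ (i\in I)\}.$$
It is given by at most $s$ inequalities, and
$$\Pi_I\nabla f(X)=\Pi_J\nabla f(X)=v(X)\qquad(X\in C). \tag{9}$$
By (1), the cell $C_r$ of step $r$ contains $X_r$.

The distance from $X$ to a nonempty cell $C$ in the maximum norm is the value of a linear program with $n+1$ variables and at most $3s$ constraints. The point $X$ enters only its right-hand side. By duality, this distance is the maximum of at most $(3s+1)^{n+1}$ affine functions of $X$, one for each basic feasible solution of the dual. These functions are nonpositive on $C$. Being minorants of a $1$-Lipschitz function, they have gradients of norm at most $1$.

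Let $\mathcal L$ be the set of these functions for all types that occur. It has at most $M=s^{O(n)}$ elements.

*Returns to a type.* Let steps $a<b$ have the same type, with affine field $v$. Call $\{a,\dots,b-1\}$ a block. Fix $k$ in the block, and put
$$g=\nabla f(X_k),\qquad \delta=\max_{a\le j<b}\operatorname{dist}(X_k,C_j).$$
We claim that
$$\delta>0,\qquad |d_k-v(X_k)|\le2F^{3/2}\delta. \tag{10}$$

The function
$$\psi_I(g)=|\Pi_Ig|^2=\max_{u\in T_I}\,(2g\cdot u-|u|^2)$$
is convex, with the $2$-Lipschitz gradient $2\Pi_Ig$. If $J\subset I$, then $\Pi_Ig\in T_J$, and the projection inequality gives
$$|\Pi_Jg-\Pi_Ig|^2\le\psi_J(g)-\psi_I(g). \tag{11}$$

Let $a\le j<b$, and let $g'$ be the gradient of $f$ at the point of $C_j$ nearest to $X_k$. Then $|g-g'|\le\delta$. By (9), the functions $\psi_{J_j}$ and $\psi_{I_j}$ have the same value and gradient at $g'$. Bound the first from above by the Lipschitz property and the second from below by convexity. Together with (11) for $J_j\subset I_{j+1}$, this gives
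$$\psi_{I_{j+1}}(g)\le\psi_{J_j}(g)\le\psi_{I_j}(g)+\delta^2. \tag{12}$$

The arcs $I_j\to I_{j+1}$ form a closed walk on at most $F$ vertices. Any vertex can therefore be reached from any other along at most $F-1$ arcs. By (12), any two of the numbers $\psi_{I_j}(g)$ differ by at most $(F-1)\delta^2$. Now (11) and (12) yield
$$|\Pi_{J_j}g-\Pi_{I_j}g|\le\delta,\qquad |\Pi_{J_j}g-\Pi_{I_{j+1}}g|\le\sqrt F\,\delta .$$
Hence
$$|\Pi_{I_{j+1}}g-\Pi_{I_j}g|\le2\sqrt F\,\delta .$$

If $\delta=0$, taking $j=k$ gives $d_k=\Pi_{I_{k+1}}g\in T_{I_{k+1}}$, although step $k$ is blocked. So $\delta>0$.

Following at most $F-1$ arcs from $I_k$ to $I_a$, we get $|d_k-\Pi_{I_a}g|\le2\sqrt F(F-1)\delta$. The maps $\Pi_{I_a}\nabla f$ and $v$ are $1$-Lipschitz and agree on $C_a$, so $|\Pi_{I_a}g-v(X_k)|\le2\delta$. This proves (10).

Finally, choose $j$ attaining the maximum $\delta$. Some $\ell\in\mathcal L$ belonging to $C_j$ satisfies
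$$\ell(X_k)\ge\delta/\sqrt n>0,\qquad \ell(X_j)\le0. \tag{13}$$
This function is undecided in the block.

*Counting.* Fix a type. Its successive occurrences divide the steps between the first and the last of them into blocks.

Put $q=n+1$ and $z_k=(X_k,\omega)$, where $\omega$ is a constant. Affine functions of $X$ become linear functions of $z$, their constant terms being divided by $\omega$. For large $\omega$, the forms $\frac12\ell$ and the map $Az=\frac12(v(X),0)$ have norm at most $1$. Equation (2) holds with
$$t_k=2\lambda_k,\qquad w_k=\tfrac12\big(d_k-v(X_k),\,0\big).$$
By (10) and (13), $\mu_k>0$ and $|w_k|\le\Lambda\mu_k$ with $\Lambda=2\sqrt n\,F^{3/2}$. Thus $\Gamma=s^{O(n)}$.

Put $\tau=\frac12\Gamma^{-c_0}$. By the Proposition, each type occurs at most $s^{O(n^4)}$ times among consecutive steps with $\sum\lambda_r\le\tau$. Since there are at most $F^3$ types, there are at most $s^{O(n^4)}$ such steps.

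Now take consecutive steps with $\sum\lambda_r<1$, and group them according to the integer part of $\tau^{-1}$ times the sum of the preceding lengths. There are at most $\lceil1/\tau\rceil=s^{O(n)}$ groups. In each group the steps other than the last have total length less than $\tau$. The number of steps is therefore $s^{O(n^4)}$. ∎

## II. APPLICATION TO CONCAVE PROGRAMMING

**1. An Estimate of the Error.** Suppose that the level set
$$\mathfrak N=\{X\in\mathfrak M: f(X)\ge f(X_0)\}$$
is bounded, with diameter $D$. Let $\mathfrak M^*$ be the set of optimal points and $f^*$ the optimal value. Put $\Delta_r=f^*-f(X_r)$, with $\Delta_r=0$ once the process has stopped. We say that $f$ has *quadratic growth* with constant $\gamma>0$ if
$$f^*-f(X)\ge\tfrac\gamma2\operatorname{dist}(X,\mathfrak M^*)^2\qquad(X\in\mathfrak N).$$
This holds, for instance, if $f$ is strongly concave with modulus $\gamma$.

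**Theorem 2.** *Assume* (A), *let $\mathfrak N$ be bounded, and let $K=s^{cn^4}$ be as in Theorem 1. Then*
$$\Delta_r\le\frac{2LD^2}{\lfloor r/K\rfloor}\qquad(r\ge K).$$
*If moreover $f$ has quadratic growth with constant $\gamma$, and $\kappa=L/\gamma$, then*
$$\Delta_r\le\Delta_0\exp\Big(-\frac{\lfloor r/K\rfloor}{4\kappa}\Big)\qquad(r\ge0).$$
*In that case, for $0<\varepsilon<1$, we have $\Delta_r\le\varepsilon\Delta_0$ as soon as $r\ge K\lceil4\kappa\ln(1/\varepsilon)\rceil$.*

Proof. We may suppose that $\Delta_r>0$. Put $\tau_k=\min(\lambda_k,1/L)$. By Theorem 1,
$$\sum_{k<r}\tau_k\ge\lfloor r/K\rfloor/L. \tag{14}$$
The point $X_k+\tau_kd_k$ is feasible, so the choice of $\lambda_k$ gives
$$\Delta_{k+1}\le\Delta_k-\tau_k|d_k|^2+\tfrac12L\tau_k^2|d_k|^2\le\Delta_k-\tfrac12\tau_k|d_k|^2 .$$
For $Y\in\mathfrak M^*$, concavity and (1) give
$$\Delta_k\le\nabla f(X_k)\cdot(Y-X_k)\le d_k\cdot(Y-X_k).$$
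Hence $\Delta_k\le|d_k|\operatorname{dist}(X_k,\mathfrak M^*)$.

It follows that $|d_k|\ge\Delta_k/D$, whence $1/\Delta_{k+1}\ge1/\Delta_k+\tau_k/(2D^2)$. Under quadratic growth it follows that $|d_k|^2\ge\gamma\Delta_k/2$, whence $\Delta_{k+1}\le\Delta_k\exp(-\gamma\tau_k/4)$. Both estimates now follow from (14). ∎

Remark. For bounded $\mathfrak M$, the error is estimated in [1] by the computable number
$$\sigma_r=\max_{X\in\mathfrak M}\nabla f(X_r)\cdot(X-X_r).$$
Let $D_0$ be the diameter of $\mathfrak M$. Moving from $X_r$ towards a maximizer in this formula shows that $\Delta_r\ge t\sigma_r-\frac12Lt^2D_0^2$ for $0\le t\le1$. Therefore
$$\sigma_r\le\max\big(2\Delta_r,\ D_0\sqrt{2L\Delta_r}\big),$$
and Theorem 2 gives rates for $\sigma_r$ as well.

**2. An Example on a Box.** The factor $K$ in Theorem 2 cannot be replaced by a polynomial in $s$. Nor can it be confined to an initial phase: an exponential factor multiplies $\kappa\ln(1/\varepsilon)$, even for the simplest constraints.

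**Theorem 3.** *Let $\nu\ge0$ be an integer, and let $n=3\nu+2$, $\kappa\ge3$, $0<\varepsilon<1$. There exist a bounded box in $\mathbb R^n$, a strongly concave quadratic whose Hessian has condition number less than $\kappa$, and an initial point such that*
$$\Delta_r>\varepsilon\Delta_0\qquad\text{for all}\quad r\le3^\nu\Big\lfloor\frac\kappa8\ln\frac1\varepsilon\Big\rfloor .$$

Proof. On a box, call a variable *pinned* if it is at a bound and the corresponding partial derivative points outwards. The direction $d_r$ is the gradient with the pinned components replaced by zero.

Call a finite sequence $X_0,\dots,X_N$ of iterates *regular* if no partial derivative vanishes at any of its points, and each of its steps ends in one of two ways:

- the maximum on the line is reached strictly before any variable meets a bound;
- exactly one variable meets a bound, strictly before the maximum on the line.

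Fix $\alpha$ with $1/\kappa<\alpha<1/(\kappa-1)$. We construct by induction a box, a quadratic $f$, a regular sequence and an affine function $h$ with these properties:

- the spectrum of $-\nabla^2f$ lies in $(\alpha,\kappa\alpha)$;
- $\Delta_N>\varepsilon\Delta_0$;
- the numbers $h(X_0),\dots,h(X_N)$ are nonzero and have $V=3^\nu\lfloor\frac\kappa8\ln\frac1\varepsilon\rfloor$ changes of sign.

Since $N\ge V$ and $\Delta_r$ is nonincreasing, this proves the theorem.

*The case $\nu=0$.* Take
$$f=-\tfrac12\Big(\frac{x_1^2}{\kappa-1}+x_2^2\Big)\quad\text{on}\quad[-2\kappa,2\kappa]\times[-2,2],\qquad h=x_2 .$$
From $X_0=(\kappa-1,1)$ the process gives the classical zigzag $X_r=\rho^r(\kappa-1,(-1)^r)$ with $\rho=1-2/\kappa$. Take $N=V$. Since $\ln(1/\rho)<4/\kappa$, we have $\Delta_N/\Delta_0=\rho^{2N}>\varepsilon$.

*The induction step.* Add three variables
$$y\in[0,\eta]\times[0,2\eta]\times[0,3\eta],$$
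and put
$$f'(X,y)=f(X)+\beta h(X)(y_1+y_2+y_3)-\tfrac12|y|^2,\qquad h'(X,y)=-1+\frac{4y_1-4y_2+2y_3}{\eta}.$$
Fix $\beta>0$ so small that the spectral condition persists, and let $\eta\to0$. Uniformly on the new box,
$$f'=f+O(\eta),\qquad\nabla_Xf'=\nabla f+O(\eta),\qquad\partial f'/\partial y_i=\beta h(X)+O(\eta),$$
where the constants may now depend on the data already fixed.

Let $y^-=0$ and $y^+=\eta(1,2,3)$. Start at $(X_0,y^\pm)$, choosing the sign of $h(X_0)$.

Say that a point $(X,y)$, depending on $\eta$, *shadows* $X_r$ if $X\to X_r$ and the variables pinned at $X_r$ have exactly the same values in $X$. At such a point, for small $\eta$, the same old variables are pinned as at $X_r$. The old components of the direction therefore tend to $d_r$. Two cases arise.

Case I. *The point $y$ is the corner corresponding to the sign of $h(X_r)$.* Then all three new variables are pinned. If $r<N$, regularity shows that the next step has length tending to $\lambda_r$ and ends in the same way as the old step. A variable pinned at $X_{r+1}$ either was pinned during this step or is the one that blocked it. So the new point shadows $X_{r+1}$, and $y$ is unchanged.

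Case II. *The point $y$ is the opposite corner.* Then each new variable, until it is pinned, moves with velocity $\beta h(X_r)+o(1)$. The maximum on the line is attained at a step length bounded away from zero. Every moving old variable is at a distance bounded away from zero from the bound towards which it moves.

Consequently three steps of length $O(\eta)$ follow, blocked by $y_1$, $y_2$, $y_3$ in turn. All three points shadow $X_r$, and the last is in Case I. The limits of $y/\eta$, including the starting corner, are
$$(0,0,0),\ (1,1,1),\ (1,2,2),\ (1,2,3)\qquad\text{if } h(X_r)>0,$$
$$(1,2,3),\ (0,1,2),\ (0,0,1),\ (0,0,0)\qquad\text{if } h(X_r)<0 .$$
The corresponding limits of $h'$ are $-1,1,-1,1$ and $1,-1,1,-1$.

Case II occurs once for every change of sign of $h$. For small $\eta$ we thus obtain a regular sequence of $N+3V$ steps, along which $h'$ is nonzero and changes sign $3V$ times. Its initial and final errors tend to $\Delta_0$ and $\Delta_N$, so the strict inequality between them persists. Fixing a small $\eta$ completes the induction. ∎

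Consider the problems with a strongly concave quadratic on a box in $n=3\nu+2$ variables, with condition number at most $\kappa\ge3$. By Theorems 2 and 3, the worst-case number of steps needed to reduce the error by the factor $\varepsilon$ lies between
$$3^{(n-2)/3}\Big\lfloor\frac\kappa8\ln\frac1\varepsilon\Big\rfloor\qquad\text{and}\qquad(3n)^{cn^4}\Big\lceil4\kappa\ln\frac1\varepsilon\Big\rceil .$$
The exact dependence on $n$ remains open.

The closest earlier work is [3], where the same process is called minimal selection descent. Convergence for quadratic $f$ is proved there, including convergence of the points and the treatment of unbounded problems, which we do not consider. The linear rate in [3] holds after the active set has been identified under strict complementarity. Theorem 2 needs no such condition, holds from the first step, admits piecewise quadratic functions, and has a constant $K$ depending only on $n$, $m$ and $p$. Linear rates for strongly concave functions with Lipschitz gradient are obtained in [4] and [5] for modified methods, which keep the gradient fixed along a chain of short steps. The passage from (14) to the error estimates is the standard argument for gradient methods.

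Bounds on the number of switchings of piecewise analytic and piecewise affine differential equations go back to Sussmann [6]; see also Shen [7] and Thuan and Camlibel [8]. The use of the successive forms $\ell A^i$ and of the Cayley–Hamilton theorem in Lemma 2 is borrowed from that theory. Those results concern exact trajectories of continuous vector fields, whereas the field here is discontinuous and the steps are unequal.

Exponentially long steepest paths for linear programs on specially constructed polyhedra were found by Morin, Prabhu and Zhang [9]. Exponential lower bounds for the active-set method on the cube, with a non-quadratic polynomial objective, are due to Disser and Mosis [10].
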